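# Multi-Pass Streaming Lower Bounds for Hybrid and Overlapping Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse non-overlapping cuts can be approximated arbitrarily well in one pass over an edge stream, using nearly-linear memory. We prove that this fails once clusters may overlap. Our results concern minimum $s$-$t$ vertex cuts and the objectives of Ameranis et al. (2022) on unweighted graphs with the uniform vertex measure: hybrid ratio cuts with $0<\lambda\le1$, and overlapping ratio cuts with a suitable subconstant overlap.

For $p$ up to a small multiple of $\log\log n$, a $p$-pass algorithm that outputs an $n^{\delta}$-approximate cut needs $n^{1+\delta}$ bits, where $\delta=2^{-O(p)}$. A polylogarithmic approximation in nearly-linear memory therefore takes $\Omega(\log\log n)$ passes. For every fixed $p$, even estimating the hybrid ratio or the $s$-$t$ vertex connectivity within $n^{o(1)}$ takes $n^{1+1/(3^p-1)-o(1)}$ bits.

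The first bound already holds when only paths of at most two edges between two seed sets must be cut. For that problem we give a nearly-linear-memory $O(\log\log n)$-approximation in $O(\log\log n)$ passes, which is the optimal number up to a constant factor. All lower bounds are unconditional and apply to randomized algorithms on adversarially ordered insertion-only streams.

## 1. Introduction

A graph that is too large for main memory must be clustered by scanning its edge list. For edge-based ratio cuts, one scan is enough. A cut sparsifier (Benczúr & Karger, 1996) can be maintained in $n\operatorname{polylog}n$ bits (Ahn & Guha, 2009), and any partitioning method can then be run on it.

Ameranis et al. (2022) extended ratio cuts to clusters that share vertices. Their objectives, $\epsilon$-ORC and $\lambda$-HCUT, let a boundary consist of both edges and vertices. They asked for a framework that has worst-case guarantees and scales to large networks, and they carried flow-based cut improvement and the cut-matching game over to this setting. Their algorithms keep the whole graph in memory, which leaves a basic question about scale.

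> **Question 1.** *Can overlapping partitions, like non-overlapping ones, be approximated in nearly-linear memory with a bounded number of passes?*

There is reason to expect a positive answer. Replacing the edges of a *given* cut by a small overlap is a vertex cover problem, which one pass solves within a factor of two. Connectivity after deleting a *given* overlap is also decided in one pass. Nevertheless, the answer is negative.

**Finding a partition.** A polylogarithmic approximation in nearly-linear memory requires $\Omega(\log\log n)$ passes (Theorem 2). This holds even if the graph has a balanced overlapping partition with no cut edges and the algorithm has unlimited computation.

**Estimating the optimum.** No constant number of passes suffices even if the algorithm only has to report a number (Theorem 4). This result needs a different construction, in which an undirected graph simulates a network of concealed switches.

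**A matching algorithm for shallow cuts.** The instances of Theorem 2 consist of two cores and an independent set of vertices between them. We show that $O(\log\log n)$ passes suffice to separate two given cores in such a graph (Theorem 5). Thus cutting the one-edge paths between two sets takes one pass, while also cutting the two-edge paths takes $\Theta(\log\log n)$ passes.

## 2. Related work

**Vertex cuts in streams.** Multi-pass lower bounds are known for exact vertex connectivity (Assadi & Shah, 2023; Blikstad et al., 2025) and for directed reachability (Guruswami & Onak, 2016; Chen et al., 2021). Those for approximate matching (Assadi & Sundaresan, 2023; Liu et al., 2026) concern factors below two. We know of no earlier multi-pass lower bound that excludes every constant-factor approximation of undirected vertex cuts in nearly-linear memory.

The closest one-pass result is due to Assadi et al. (2025b), who introduced *matching contractors* to prove lower bounds for load balancing; see also Hoppenworth et al. (2026). They proposed multi-pass bounds and vertex expansion as directions for further work.

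**Origins of our techniques.** Our gadget is a variant of a matching contractor. It combines the convexity argument of Behrend (1946) and Ruzsa & Szemerédi (1978) with the concentration argument of Alon et al. (2012).

Nesting hard instances inside such graphs is due to Konrad & Naidu (2024) and Assadi et al. (2024). A related nesting gives the $\Omega(\log\log n)$ bound for matching in streams with deletions (Assadi et al., 2025a). The communication bound in Appendix A.3 is a two-player analogue of one by Liu et al. (2026), and our proof follows Nisan & Wigderson (1993). What is new is an encoding as a cut problem whose approximation gap stays large after many nestings.

Recursively hiding permutations in a switching network comes from Chen et al. (2021) and Assadi & Sundaresan (2023), whose networks are directed. We realize the switches in undirected graphs. Our algorithm borrows the idea of round compression (Czumaj et al., 2018) and is analyzed by sample compression (Littlestone & Warmuth, 1986).

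## 3. Overlapping Objectives in the Streaming Model

All graphs are simple, undirected and unweighted, and every vertex has measure one. An *overlapping partition* $[S,T]$ is a pair of nonempty sets with $S\cup T=V$. Its *cut edges* are those between $S\setminus T$ and $T\setminus S$. Following Ameranis et al. (2022), put

$$q_E[S,T]=\frac{|E(S\setminus T,T\setminus S)|}{\min\{|S|,|T|\}},\qquad q_V[S,T]=\frac{|S\cap T|}{\min\{|S|,|T|\}}.$$

The problem $\epsilon$-ORC minimizes $q_E$ subject to $q_V\le\epsilon$. The problem $\lambda$-HCUT minimizes $q_E+\lambda q_V$, and its optimum is $q(G,\lambda)$. For $\lambda=1$ it is the minimum-ratio vertex cut problem.

For disjoint terminal sets $X,Y$, a *separator* is a vertex set meeting every $X$-$Y$ path. It may contain terminals. We write $\kappa(G)$ for the minimum size of a separator. A *shallow cut* is a vertex set meeting every $X$-$Y$ path with at most two edges.

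A streaming algorithm knows the vertex set and reads the edges in an adversarial order, once per pass. Its output is read from its final memory state and must be correct with probability at least $2/3$. Throughout, $n$ is sufficiently large.

The following reduction, proved in Appendix D, lets us work with separators.

**Lemma 1.** *Let $G_0$ have $n_0$ vertices and independent terminal sets $X,Y$. Let $1\le f\le g\le n_0$ and $n\ge12n_0g/f$ be integers. Adding vertices and edges that do not depend on $E(G_0)$ gives an $n$-vertex graph $G$, with vertices $s,t$, such that:*

1. *If $\kappa(G_0)\le f$, then $G$ has an overlapping partition with both sides of size at least $n/3$, $q_E=0$ and $q_V\le6f/n$. Its overlap is an $s$-$t$ vertex cut of size at most $2f$.*
2. *Every $s$-$t$ vertex cut of $G$ contains a separator of $G_0$.*
3. *If $q_E[S,T]+q_V[S,T]\le g/n$, then $S\cap T$ together with one endpoint of each cut edge has at most $g$ vertices and contains a separator of $G_0$.*

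## 4. Lower Bounds and a Matching Algorithm

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $1\le p\le c_1\log\log n$ and $\delta=2^{-c_2p}$. There is an $\epsilon=\epsilon(n,p)$ such that a $p$-pass algorithm needs $n^{1+\delta}$ bits for each of these tasks:*

- *Output an $n^\delta$-approximate solution to $\lambda$-HCUT, for any given $\lambda\in(0,1]$.*
- *Output a partition with $q_E+q_V\le n^\delta\epsilon$, given that one exists with $q_E=0$, $q_V\le\epsilon$ and both sides of size at least $n/3$.*
- *Output an $n^\delta$-approximate minimum $s$-$t$ vertex cut.*
- *Output an $n^\delta$-approximate minimum shallow cut.*

The second task covers every bi-criterion algorithm for $\epsilon$-ORC that exceeds the overlap budget by a factor of at most $n^\delta$, whatever its approximation factor on $q_E$. Taking $p$ to be a small multiple of $\log\log n$ gives the following.

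**Corollary 3.** *Fix $\gamma\in(0,1)$ and let $\alpha=2^{(\log n)^{1-\gamma}}$. For each task in Theorem 2, factor $\alpha$ with $\alpha n$ bits requires $\Omega(\log\log n)$ passes.*

**Theorem 4.** *For every fixed $p\ge1$ and $\eta>0$ there is a $\delta>0$ such that a $p$-pass algorithm needs $n^{1+1/(3^p-1)-\eta}$ bits to estimate the $s$-$t$ vertex connectivity within a factor $n^\delta$. The same holds for estimating $q(G,\lambda)$, for any given $\lambda\in(0,1]$.*

**Theorem 5.** *For every $\delta\in(0,1/2]$, a randomized polynomial-time algorithm returns an $O(\log(1/\delta))$-approximate minimum shallow cut with high probability. It uses $O(\log(1/\delta))$ passes and $n^{1+\delta}\operatorname{polylog}n$ bits. The hidden constants are absolute.*

With $\delta=1/\log n$, Theorem 5 matches Corollary 3 for shallow cuts.

### 4.1. The Contracting Gadget

Both lower bounds rest on one lemma.

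**Lemma 6.** *Let $D,Q,m$ be positive integers and $\theta=\exp(-D/(2m^4))$. There are sets $J\subseteq[Q]^D$ and $Z,I\subseteq[m]^D$ with*

$$|J|\ge(Q/8)^D,\qquad |Z|\ge(1-\theta)m^D,\qquad |I|\le\theta m^D,$$

*such that for all distinct $a,a'\in J$ and all $z,z'\in Z$,*

$$2a+z=2a'+z'\quad\Longrightarrow\quad a'+z'\in a+I.\tag{1}$$

*Proof.* Let $J$ be a maximal subset of $[Q]^D$ with pairwise squared distances at least $D$. An integer vector of squared norm below $D$ has $\ell_1$-norm below $D$, so there are at most $2^D\binom{2D}{D}\le8^D$ such vectors. This gives the bound on $|J|$.

Let $\bar e$ be the mean of $\|z\|^2$ over $[m]^D$. Define $Z$ by $\|z\|^2\le\bar e+D/2$ and $I$ by $\|z\|^2\le\bar e-D/2$. Hoeffding's inequality gives both size bounds. Under the hypothesis of (1), the integer vector $a'+z'-a$ equals $(z+z')/2$ and so lies in $[m]^D$. Its squared norm is

$$\tfrac12\left(\|z\|^2+\|z'\|^2\right)-\|a-a'\|^2\le\bar e-D/2.\qquad\square$$

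To read this as a graph, join the *wire* $2a+z$ to the *hub* $a+z\bmod m$ for every $(a,z)\in J\times Z$. Each $a$ contributes a matching that covers almost all hubs. Yet deleting the few hubs in $a+I$ removes every other edge at the wires of that matching.

### 4.2. Overview of the Proofs

For Theorem 2, Alice joins wires to hubs in $X$ and Bob joins wires to hubs in $Y$. Their gadgets are nested, and the players take turns selecting a matching in each other's gadgets. At each level a tiny set of hubs cuts all paths that disagree with the selection, so the cut costs only add up across levels. A small cut reveals the innermost selections, which cannot be learned without resolving the levels in order.

For Theorem 4, we replace each edge of a matching by a route through switches built from Lemma 6. The new graph has nearly the same connectivity, up to scaling, and its switch settings are encoded by a new matching. Each such replacement delays the discovery of the original matching by one pass.

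For Theorem 5, call the smaller of a vertex's degrees into $X$ and $Y$ its *width*. We solve a sampled instance and compress its solution until it generalizes to the whole graph. This reduces the largest width from $\Delta$ to $\Delta^{7/8}$ in $O(1)$ passes.

Complete proofs are in the Appendix.

## 5. Open Problems

Our algorithm handles shallow cuts only, and we do not know whether $O(\log\log n)$ passes suffice for general $\lambda$-HCUT. Theorem 4 is proved for fixed $p$, so the growth of the pass complexity of estimation remains open. Finally, our hard instances have $\epsilon\to0$ and say nothing about a constant overlap budget.

## A. Finding a Partition: Proof of Theorem 2

### A.1. The construction

**Parameters.** Let $p\le2c_1\log\log n$, and set

$$r=2p-1,\qquad m=256\cdot9^r,\qquad Q=8\sqrt m,\qquad D_i=2\cdot3^{i-1}D\quad(1\le i\le r).$$

Write $d=\sum_iD_i=(3^r-1)D$. Let $D$ be the largest integer with $m^de^{3D}\le n$, and let $K=\lfloor\exp(D/(2m^4))\rfloor$.

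If $c_1$ is small enough, then $m^4$ and $3^r\ln m$ are at most $(\log n)^{1/10}$. Consequently $D\ge(\log n)^{4/5}$, and $K\ge n^{2^{-O(p)}}$ exceeds every power of $\log n$. Apply Lemma 6 in dimension $D_i$ to obtain $J_i,Z_i,I_i,\theta_i$. Each $\theta_i$ is at most $K^{-2}$, so $\sum_i\theta_i\le1/K$. Put $J_0=[K]$.

**The pointer tree.** The root has level $r$. A node $u$ at level $i\ge1$ has a child $(u,a,z)$ at level $i-1$ for each $(a,z)\in J_i\times Z_i$. Every node $u$ at level $i\ge0$ carries an independent uniform *pointer* $P(u)\in J_i$. Bob owns the pointers at odd levels and Alice owns those at even levels.

The step from $u$ to $(u,a,z)$ is *correct* if $a=P(u)$. A node is *active* if all steps leading to it are correct. A leaf is *consistent* for a player if all steps leading to it from that player's nodes are correct. The number of active nodes at level $i$ is

$$N_i=\prod_{l>i}|Z_l|\ge\tfrac12m^{D_{i+1}+\dots+D_r}.$$

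Since $|J_i|\ge m^{D_i/2}=m^{D+D_1+\dots+D_{i-1}}$, we have

$$N_{i-1}|J_i|\ge\tfrac12m^{d+D}\qquad(1\le i\le r).\tag{2}$$

**The graph $G_0$.** The hub sets $X$ and $Y$ are copies of $\mathbb Z_m^d\times[K]$. The wire set is $W=[m+2Q]^d\times[K]\times[K]$. For a leaf $\ell$ reached by steps $(a_r,z_r),\dots,(a_1,z_1)$, define

$$x(\ell)=(2a_i+z_i)_{i},\qquad y(\ell)=(a_i+z_i\bmod m)_{i}.$$

- For each leaf $\ell$ consistent for Alice and each $c'\in[K]$, she joins the wire $(x(\ell),P(\ell),c')$ to the hub $(y(\ell),c')\in X$.
- For each leaf $\ell$ consistent for Bob and all $c,c'\in[K]$, he joins the wire $(x(\ell),c,c')$ to the hub $(y(\ell),c)\in Y$.

Each player's edges depend only on that player's pointers. Alice's edges come first in the stream.

Two distinct active leaves first differ at a step with equal $a_i$ and different $z_i$. They therefore have different values of $x$ and different values of $y$.

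### A.2. A small separator

**Lemma 7.** *For every choice of pointers, $\kappa(G_0)\le2m^d$.*

*Proof.* Delete two kinds of hubs.

1. For each active leaf $\ell$, delete Bob's hub $(y(\ell),P(\ell))$.
2. For each active node $u$ at level $i\ge1$, consider the hubs of the player who does *not* own level $i$. Delete those whose coordinates above level $i$ are the ones determined by $u$, and whose level-$i$ coordinate lies in $P(u)+I_i\bmod m$.

The first kind has at most $m^d$ hubs. The second has at most $\sum_i\theta_iKm^d\le m^d$.

Every $X$-$Y$ path passes through some wire along one edge of Alice and one of Bob. Let $\ell,\ell'$ be leaves that produced these two edges, so that $x(\ell)=x(\ell')$. If $\ell=\ell'$, the leaf is active and Bob's hub is of the first kind.

Otherwise let $u$, at level $i$, be their lowest common ancestor. Every step leading to $u$ is correct, so $u$ is active. The leaf of the owner of level $i$ continues with a step $(P(u),z)$. The other leaf continues with a different step $(a',z')$ satisfying $2P(u)+z=2a'+z'$, which forces $a'\ne P(u)$. By (1), the other player's hub is of the second kind. $\square$

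### A.3. Small cuts are hard to find

**Lemma 8.** *Suppose a $p$-pass algorithm with $L$ bits outputs a shallow cut of $G_0$ of size at most $Km^d/8$ with probability at least $1/2$. Then $L\ge m^{d+D}/(128p^3)$.*

*Proof.* Fix the algorithm's random bits so that it succeeds with probability at least $1/2$ over the pointers. Its memory states after Alice's and Bob's edges form alternating $L$-bit messages $M_1,\dots,M_{2p}$.

Let $R_i$ list the pointers of the active nodes at level $i$, and define

$$\tau_r=(M_1),\qquad\tau_{i-1}=(\tau_i,R_i,M_{r+2-i}).$$

The active nodes at level $i$ are determined by $\tau_i$. The owner of level $i$ can compute both $R_i$ and $M_{r+2-i}$ from $\tau_i$ and that player's own input. Hence $\tau_i$ is the transcript of a deterministic protocol, and the two inputs are independent given $\tau_i$. In particular, the pointers at level $i-1$ have the same conditional law given $\tau_{i-1}$ as given $\tau_i$.

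Let $b_i(v)$ be the total variation distance from uniform of the law of $P(v)$ given $\tau_i$. Let $\beta_i$ be the expected average of $b_i(u)$ over active nodes $u$ at level $i$. Bob owns the root, so $\beta_r=0$. Replacing $P(u)$ by a uniform element of $J_i$ gives

$$\beta_{i-1}=\mathbb E\operatorname*{avg}_{u,z}b_i(u,P(u),z)\le\beta_i+\mathbb E\operatorname*{avg}_{u,a,z}b_i(u,a,z).$$

The last average runs over $N_{i-1}|J_i|$ pointers, which are independent and uniform given $R_r,\dots,R_{i+1}$. The messages reduce their joint entropy by at most $2pL$. Subadditivity of entropy, Pinsker's inequality and Jensen's inequality bound the last term by $\sqrt{pL/(N_{i-1}|J_i|)}$. By (2),

$$\beta_0\le2p\sqrt{2pL/m^{d+D}}.\tag{3}$$

The output $C$ is determined by $\tau_0$. Replace it by $\emptyset$ if it has more than $Km^d/8$ vertices. For an active leaf $\ell$, let $n_\ell$ count the vertices of $C$ among the wires with first component $x(\ell)$ and the hubs with first component $y(\ell)$. These vertex sets are disjoint for different active leaves. Define

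$$\Gamma_\ell=\begin{cases}\{c:\text{Bob's hub }(y(\ell),c)\text{ is in }C\}&\text{if }n_\ell<K,\\ [K]&\text{otherwise.}\end{cases}$$

Then $|\Gamma_\ell|\le n_\ell$, so the average of $|\Gamma_\ell|/K$ is at most $|C|/(KN_0)\le1/4$.

An active leaf $\ell$ contributes $K$ two-edge paths that share only Bob's hub $(y(\ell),P(\ell))$. If $C$ is a shallow cut, it follows that $P(\ell)\in\Gamma_\ell$ for every active $\ell$. Therefore

$$\tfrac12\le\mathbb E\operatorname*{avg}_\ell\Pr[P(\ell)\in\Gamma_\ell\mid\tau_0]\le\tfrac14+\beta_0.$$

Combining this with (3) proves the lemma. $\square$

### A.4. Completing the proof

Since $2Q/m=3^{-r}$, the graph $G_0$ has $n_0\le3K^2m^de^D$ vertices. Apply Lemma 1 with $f=2m^d$ and $g=Km^d/8$. Its condition on $n$ holds because $K^3\le e^D$ and $n\ge m^de^{3D}$. Alice inserts the added edges. Put $\epsilon=6f/n$, so that $g/n=(K/96)\epsilon$.

Consider an algorithm with approximation factor at most $K/96$. By Lemmas 1 and 7, in the first two tasks it outputs a partition with $q_E+q_V\le g/n$. For $\lambda$-HCUT this uses $\lambda(q_E+q_V)\le q_E+\lambda q_V$. One further pass with $O(n)$ bits marks an endpoint of each cut edge and yields a separator of $G_0$ of size at most $g$.

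In the third task the output already contains such a separator. In the fourth, use $G_0$ padded with isolated vertices.

Now apply the construction with $p$ counting the extra pass. By the maximality of $D$, we have $n<m^{d+3^r}e^{3D+3}$. Lemma 8 gives

$$\frac Ln\ge\frac{(m/e^3)^D}{128p^3m^{3^r}e^3}\ge e^D.$$

Both $e^D-O(1)$ and $K/96$ are at least $n^{2^{-O(p)}}$, which proves Theorem 2. $\square$

## B. Estimating the Optimum: Proof of Theorem 4

We use two published results.

**Fact 9** (Beneš, 1964). *If $N\ge2$ is a power of two, there is a sequence of $B$ transpositions of $[N]$, with $N/2\le B\le N\log_2N$, such that every permutation is the product of a subsequence.*

**Fact 10** (Gavinsky et al., 2008). *Let $x\in\{0,1\}^{4u}$ have min-entropy $4u-o(\sqrt u)$. Let $M$ be an independent uniform set of $u$ disjoint pairs of coordinates. In expectation over $M$, the vector $(x_z\oplus x_{z'})_{\{z,z'\}\in M}$ is within total variation distance $o(1)$ of uniform.*

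Fact 10 is proved there for uniform distributions on large sets. The form above follows by taking mixtures.

### B.1. Switches

Apply Lemma 6 with $Q=m$ and $D$ large. Shrink $Z$ to size $4u$, where $u\ge m^D/8$.

A *block* is a clique on a copy of $\mathbb Z_m^D$, with $u$ vertices designated as *ports*. A *switch* has four blocks $\mathrm{in}_0,\mathrm{in}_1,\mathrm{out}_0,\mathrm{out}_1$ and uniformly random data $x\in\{0,1\}^{J\times Z}$.

For each $(e,e')\in\{0,1\}^2$, the switch has two sets of wires indexed by $[3m]^D\times\{0,1\}$. One set belongs to $\mathrm{in}_e$ and the other to $\mathrm{out}_{e'}$. In each set, for all $(a,z)\in J\times Z$, a *data edge* joins the wire $(2a+z,x_{a,z})$ to the vertex $a+z\bmod m$ of its block.

To set the switch to $\sigma\in\{0,1\}$, draw a uniform *key* $(j,M)$, where $j\in J$ and $M$ consists of $u$ disjoint pairs in $Z$. For each pair $(z,z')$ of $M$, written in lexicographic order, put $w_{zz'}=x_{j,z}\oplus x_{j,z'}\oplus\sigma$. For each $(e,e')$ and each bit $c$, match

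$$\text{the in-wire }(2j+z,\;c)\quad\text{with the out-wire }(2j+z',\;c\oplus w_{zz'}\oplus e\oplus e').$$

Both ends of such a matching edge have a data edge with $a=j$ exactly when $c=x_{j,z}$ and $e'=e\oplus\sigma$. Together with (1), this gives two properties.

- If $e'=e\oplus\sigma$, there are $u$ disjoint paths from $\mathrm{in}_e$ to $\mathrm{out}_{e'}$ through the wires of $(e,e')$.
- If $e'\ne e\oplus\sigma$, no such path survives the deletion of $j+I\bmod m$ from all four blocks.

### B.2. Hiding a matching

Let $H$ be a graph with terminal sets on $N$ vertices, where $N$ is a power of two. Let $\nu$ be a matching of prescribed size on its vertex set. We build a new pair $(H',\nu')$, using a parameter $k$.

**The graph $H'$.** Replace each vertex of $H$ by $u$ copies and each edge by a complete bipartite graph. Copies of terminals are terminals. Add $k$ *pools* of $B$ switches each, with $B$ as in Fact 9. Pad with isolated vertices to a power of two.

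**The matching $\nu'$.** Repeat each transposition of Fact 9 $k$ times in succession. For each pool $l\in[k]$, draw a uniform bijection $\phi_l$ from $[B]$ to its switches. The switch $\phi_l(b)$ implements the $l$-th repetition of transposition $b$.

There are $N$ *lines*, and the initial end of line $v$ is the set of copies of $v$. When two lines reach a switch, match their current ends to the ports of $\mathrm{in}_0$ and $\mathrm{in}_1$. The ports of $\mathrm{out}_0$ and $\mathrm{out}_1$ become their new ends. Finally, match the ends of lines $2i-1$ and $2i$ for each $i\le|\nu|$.

Choose a subsequence of transpositions that carries the edges of $\nu$ to these final pairs. For each $b$, set its $k$ switches uniformly at random, subject to their XOR being $1$ exactly when $b$ is in the subsequence. The matching $\nu'$ consists of all matched pairs described here and in Appendix B.1. Its size depends on $\nu$ only through $|\nu|$, and its construction does not use the edges of $H$.

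**Lemma 11.** $u\,\kappa(H+\nu)\le\kappa(H'+\nu')\le u\,\big(\kappa(H+\nu)+32kB\theta\big)$.

*Proof.* Following the switch settings from a vertex $v$ gives a sequence of blocks, the *track* of $v$. Different tracks are disjoint, and two tracks are joined at their ends exactly when their vertices are matched in $\nu$.

Any two $u$-subsets of a clique are linked by $u$ disjoint paths. Each edge of $\nu$ thus yields $u$ disjoint paths between the copies of its endpoints, as does each edge of $H$. Menger's theorem gives the first inequality.

For the second, delete all copies of a minimum separator of $H+\nu$, and delete $j+I\bmod m$ from every block, using the key of its switch. The latter costs at most $4kB\theta m^D\le32kB\theta u$ vertices. Now no path moves between tracks inside a switch. A surviving terminal-to-terminal path would project to a walk in $H+\nu$ that avoids the separator. $\square$

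### B.3. Iteration and parameters

Let $H_0$ have four vertices and no edges, with $X=\{1\}$ and $Y=\{2\}$. Take $\nu_0=\{\{1,2\}\}$ in the YES case and $\nu_0=\{\{3,4\}\}$ in the NO case. Apply the construction $p$ times to obtain $(H_i,\nu_i)$, with $N_i$ vertices. A subscript $i$ marks the parameters of the $i$-th application.

Fix a small $\gamma\in(0,1/4)$ and define $h$ by $n=h^{3^p-1+3\gamma}$. Put $k=\lceil\log^2h\rceil$. For constants $m_i$ chosen below, let $D_i=\lfloor2\cdot3^{p-i}\log h/\log m_i\rfloor$. Then

$$u_i=\Theta\big(h^{2\cdot3^{p-i}}\big),\qquad F_i:=u_1\cdots u_i=\Theta\big(h^{3^p-3^{p-i}}\big).$$

We have $8^{D_i}\le h^{\gamma_i}$ with $\gamma_i=2\cdot3^p\log8/\log m_i$. Also $\theta_i\le h^{-\zeta_i}$ for a constant $\zeta_i>0$ depending only on $m_i$. Choose $m_p,m_{p-1},\dots,m_1$, in this order, so large that

$$\sum_i\gamma_i\le\gamma\qquad\text{and}\qquad\gamma_1+\dots+\gamma_{i-1}\le\zeta_i/2\quad\text{for all }i.$$

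Counting vertices gives $u_iN_{i-1}\le N_i\le O(k\log N_{i-1})\,3^{D_i}u_iN_{i-1}$. Hence $F_i\le N_i\le F_ih^{\gamma_1+\dots+\gamma_i+o(1)}$.

By Lemma 11, $\kappa(H_p+\nu_p)\ge F_p$ in the YES case. In the NO case,

$$\frac{\kappa(H_p+\nu_p)}{F_p}\le\sum_{i=1}^p\frac{32kB_i\theta_i}{F_{i-1}}\le\sum_{i=1}^ph^{-\zeta_i/2+o(1)}\le h^{-\zeta}\tag{4}$$

for a constant $\zeta\in(0,\gamma]$.

Let $L=\lfloor h^{3^p-2\gamma}\rfloor$. We have $B_i|J_i|\sqrt{u_i}=\Omega(h^{3^p-\gamma})$ and $kB_iu_i\le N_p$. It follows that

$$\Delta_i:=k(pL+B_iu_i+1)=o\big(B_i|J_i|\sqrt{u_i}\big).\tag{5}$$

### B.4. The two cases are indistinguishable

Give the data of each pool to a separate player, and give $\nu_p$ to a last player. In each round the players speak in order of level, each writing $L$ bits on a common board. A $p$-pass algorithm with $L$ bits yields a $p$-round protocol, which we may assume is deterministic.

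Let $\mathcal D_i(\nu)$ be the joint law of the data at levels $i+1,\dots,p$ and of $\nu_p$, when the construction starts from $\nu_i=\nu$. Let $A_i$ be the largest total variation distance between the boards that a $(p-i)$-round protocol for these players produces on two such laws. Clearly $A_p=0$.

**Lemma 12.** $A_{i-1}\le2A_i+2B_i2^{-k}$ *for $1\le i\le p$.*

*Proof.* Let $x$ be the data at level $i$, and let $R\sim\mathcal D_i(\nu_i)$ be the remaining input. Let $\Pi$ be the board just after the level-$i$ players have spoken in the last round. We drop the subscript $i$ from the parameters.

*Step 1: removing the later levels.* Given $\nu_i$, the input $R$ is independent of $x$, and its law does not depend on $\nu_{i-1}$. Each value of $\Pi$ imposes separate conditions on $x$ and on $R$. So, given $(\nu_i,\Pi)$, the law of the rest of the board does not depend on $\nu_{i-1}$. It suffices to compare the two laws of $(\nu_i,\Pi)$.

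For fixed $(x,\nu_i)$, the string $\Pi$ is determined by the board of a $(p-i)$-round protocol on $R$. Replace $R$ by an independent sample from $\mathcal D_i(\nu^\circ)$, for some fixed $\nu^\circ$. This changes each of the two laws by at most $A_i$. Fix that sample. Now $\Pi$ is the transcript of a protocol among the $k$ level-$i$ players, who write at most $kpL$ bits in total.

*Step 2: changing one transposition.* We move from one subsequence to the other in at most $B$ steps. It remains to show that changing the membership of one transposition $b$ changes the law of $(\nu_i,\Pi)$ by at most $2\cdot2^{-k}$.

Draw a default key for every switch. Use these keys everywhere except at the switches $\phi_l(b)$, which get fresh keys. Reveal $\Pi$, all default keys, and the $u$ data parities selected by each default key. This information has the same law in both cases.

Given the revealed information, the data are uniform on a product set $\mathcal A_1\times\dots\times\mathcal A_k$, with one factor per pool. For fixed default keys there are at most $2^{kpL+kBu}$ such sets. Except with probability $2^{-k}$, the product has density at least $2^{-\Delta}$, and so does each factor.

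Let $V_l$ consist of $\phi_l(b)$, its fresh key, and its vector $w$. Let $\mathcal P_l^\sigma$ be the conditional law of $V_l$ when that switch is set to $\sigma$. In both cases, $\nu_i$ is generated from the revealed information and $V_1,\dots,V_k$ by the same randomized rule.

*Step 3: one pool.* The data of pool $l$ consist of $B|J|$ rows in $\{0,1\}^Z$, and $V_l$ selects a uniform row. By subadditivity of entropy and (5), the average relative entropy of a row from uniform is at most $\Delta/(B|J|)=o(\sqrt u)$.

Let $\rho$ be the density of a row's law with respect to the uniform law. The expectation of the negative part of $\log_2\rho$ is at most $1$. Choose $c=o(\sqrt u)$ with $\Delta/(B|J|)+1=o(c)$. By Markov's inequality, the average probability that $\log_2\rho>c$ is $o(1)$. Redistributing this mass uniformly leaves a law of min-entropy at least $4u-c-1$.

By Fact 10, both $\mathcal P_l^0$ and $\mathcal P_l^1$ are within $o(1)$ of the law in which $w$ is uniform. Their distance is therefore at most $1/2$.

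*Step 4: all pools.* The two laws of $(V_1,\dots,V_k)$ differ by the signed measure $\pm2^{1-k}\bigotimes_l(\mathcal P_l^0-\mathcal P_l^1)$. Their distance is thus the product of the $k$ individual distances, which is at most $2^{-k}$. $\square$

Lemma 12 gives $A_0=o(1)$. No $p$-pass algorithm with $L$ bits distinguishes the YES and NO cases.

Apply Lemma 1 to $H_p+\nu_p$ with $f=\lceil F_ph^{-\zeta}\rceil$ and $g=F_p-1$. This is allowed because $12N_ph^\zeta\le n$.

- In the YES case, the $s$-$t$ vertex connectivity exceeds $g$, and $q(G,\lambda)>\lambda g/n$.
- In the NO case, (4) bounds these quantities by $2f$ and $6\lambda f/n$.

The gap is $\Omega(h^\zeta)$, a fixed positive power of $n$. Finally,

$$\frac{\log L}{\log n}=\frac{3^p-2\gamma}{3^p-1+3\gamma}-o(1),$$

which exceeds $1+1/(3^p-1)-\eta$ when $\gamma$ is small. This proves Theorem 4. $\square$

## C. Shallow Cuts: Proof of Theorem 5

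One pass tests whether the empty set is a shallow cut. If it is not, compute a maximal matching among the $X$-$Y$ edges and delete its endpoints. It remains to cut the paths $xwy$ whose *middle vertex* $w$ lies outside $X\cup Y$.

Run the algorithm below in parallel for all powers of two $F\le2n$, and return the smallest output of a completed run. We analyze the run with $|C^*|\le F<2|C^*|$, where $C^*$ is a minimum shallow cut. Neighborhoods always refer to the graph that remains after earlier deletions. The *width* of $w$ is $\min\{|N_X(w)|,|N_Y(w)|\}$, and all widths can be computed in one pass.

**Finishing a set.** Suppose the edges between $X$ and a set $H$ of middle vertices fit in memory. Store them in one pass. In a second pass, greedily build a maximal family of disjoint paths $xwy$ with $w\in H$, and delete their vertices. This deletes at most $3F$ vertices and leaves no such path. The same applies with $X$ and $Y$ exchanged.

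**Lemma 13.** *Let $\log^{16}n\le\Delta\le F$, and let $H$ be a set of middle vertices with $|N_X(w)|\le\Delta$ for all $w\in H$. With high probability, $O(1)$ passes and $n\operatorname{polylog}n$ bits suffice to delete $O(F)$ vertices so that at most $|H|\Delta^{-1/10}$ remaining vertices of $H$ have width above $\Delta^{7/8}$.*

*Proof.* If $|H|\le F$, delete $H$. Otherwise put

$$\rho=\Delta^{-1/2},\qquad k=\lceil\rho F\rceil,\qquad k'=\lceil F\Delta^{-3/4}\rceil.$$

We describe one trial. Each bound below holds with probability at least $0.99$ if its hidden constant is large enough.

*Solving a sample.* Choose a uniform $k$-subset $H_1\subseteq H$, and form $X_1\subseteq X$ by keeping each vertex with probability $\rho$. In one pass, store the edges between $H_1$ and $X_1$. Their expected number is at most $k\Delta\rho\le2F$, and we abort if there are more than $200F$.

Give the vertices of $X_1$, $H_1$ and $Y$ capacities $\lceil1/\rho\rceil$, $\lceil|H|/k\rceil$ and $1$, respectively. In a second pass, when an edge $wy$ with $w\in H_1$ arrives, send as much flow as possible along $xwy$ for each stored edge $xw$.

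The set $U$ of saturated vertices meets all sampled paths, and its capacity is at most three times the flow value. The flow value is at most the capacity of $C^*\cap(X_1\cup H_1\cup Y)$, whose expectation is at most $2F$. Hence $U$ has capacity $O(F)$. In particular, only an $O(F/|H|)$ fraction of $H_1$ lies in $U$.

Every $w\in H_1\setminus U$ has $N_Y(w)\subseteq U$ or $N_X(w)\cap X_1\subseteq U$. Let $N_w=N_Y(w)$ in the first case and $N_w=N_X(w)$ otherwise. For $w\in H_1\cap U$, let $N_w=\emptyset$.

For a fixed $A\subseteq H_1$ with $|N_X(A)|\ge32F$, the Chernoff bound gives

$$\Pr\big[\,|N_X(A)\cap X_1|<\rho|N_X(A)|/2\,\big]\le e^{-4\rho F}\le e^{-2k}.$$

A union bound over the $2^k$ sets $A$, together with the bound on the capacity of $U$, shows that $|\bigcup_{w\in H_1}N_w|=O(F)$.

*Compressing the solution.* Order $H_1$ at random, and let $C$ be the union of the first $k'$ sets $N_w$. The expected number of new vertices contributed by the $i$-th set does not increase with $i$. So a random $w\in H_1$ satisfies

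$$\mathbb E|N_w\setminus C|=O(F/k')=O(\Delta^{3/4}).$$

Call a vertex *bad* if its width exceeds $\Delta^{7/8}$ after $C$ is deleted. By Markov's inequality, an $O(\Delta^{-1/8}+F/|H|)$ fraction of $H_1$ is bad.

*Generalizing.* The set $C$ belongs to a family of at most $(2n+1)^{k'}$ sets that does not depend on the sample. Suppose a member of this family leaves a fraction $\beta\ge\Delta^{-1/8}$ of $H$ bad. The probability that it leaves less than a $\beta/2$ fraction of $H_1$ bad is at most $e^{-\beta k/8}$. Since $\Delta\ge\log^{16}n$, we have $k'\ln(2n+1)=o(\Delta^{-1/8}k)$, and a union bound applies.

Thus $H$ has $O(|H|\Delta^{-1/8}+F)$ bad vertices. Two more passes compute $C$ and identify them. Deleting $C$ and $O(F)$ bad vertices gives the claimed bound.

A trial succeeds with probability at least $1/2$, and the algorithm can check whether it has succeeded. Run $O(\log n)$ trials in parallel and use a successful one. $\square$

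**The algorithm.** Every middle vertex outside $C^*$ has all its $X$-neighbors or all its $Y$-neighbors in $C^*$. So at most $F$ middle vertices have width above $F$. Delete them, set $\Delta=F$, and repeat the following phase while $\Delta>n^\delta\log^{16}n$.

1. Split the middle vertices into two classes, according to the side on which they have fewer neighbors.
2. In each class, apply Lemma 13 or its mirror image ten times, each time to the vertices whose width still exceeds $\Delta^{7/8}$. At most $n/\Delta$ such vertices remain.
3. Finish those vertices, which requires storing at most $n$ edges per class. Replace $\Delta$ by $\Delta^{7/8}$.

A run is abandoned if an application of Lemma 13 fails. After $O(\log(1/\delta))$ phases, split the middle vertices once more and finish both classes, storing at most $n^{1+\delta}\log^{16}n$ edges.

The deleted vertices form a shallow cut. Each phase takes $O(1)$ passes and deletes $O(F)$ vertices, which proves Theorem 5. $\square$

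## D. Other Proofs

*Proof of Lemma 1.* Split the $n-n_0$ new vertices as evenly as possible. Make a clique $\hat X$ from $X$ and the first half, and a clique $\hat Y$ from $Y$ and the second half. Each clique has at least $n/3$ vertices.

Call $f$ of the new vertices of $\hat Y$ *spare*. Join each nonterminal of $G_0$ to one spare vertex, using each spare vertex at most $\lceil n_0/f\rceil$ times. Let $s\in\hat X$ and $t\in\hat Y$ be new vertices that are not spare.

A separator of $G_0$ together with the spare vertices separates $\hat X$ from $\hat Y$. Taking this set as the overlap proves the first claim. The second claim holds because $s$ is adjacent to all of $X$ and $t$ to all of $Y$.

For the third claim, add one endpoint of each cut edge to both sides. The resulting partition $[S,T]$ has no cut edges, and its overlap $C$ satisfies

$$|C|\le(g/n)\min\{|S|,|T|\}\le g.$$

Each of the nonempty sets $\hat X\setminus C$ and $\hat Y\setminus C$ lies in $S\setminus T$ or in $T\setminus S$. If they lie on different sides, then $C$ contains a separator of $G_0$.

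Otherwise, say both lie in $T\setminus S$. Then $S\setminus T$ consists of nonterminals whose spare neighbors are in $C$. This gives

$$|S|\le|C|\,(1+\lceil n_0/f\rceil)\le\frac{3n_0g}{fn}\,|S|\le\frac{|S|}4,$$

contradicting $S\ne\emptyset$. $\square$
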